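# A Real-Weighted Analogue of Frank's Ear Theorem and an Ear Characterization of 1-Tough Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a min-max formula for the following problem, and give a deterministic polynomial-time algorithm when the weights are rational:

> Given a 2-edge connected graph with oriented, real-weighted edges, find an ear decomposition with the fewest ears whose signed weight is zero.

Every nowhere-zero weighting then yields a lower bound on the size of a 2-edge connected spanning subgraph. We show that the best of these bounds is exactly the partition bound of Garg, Santosh and Singla. In particular, a 2-edge connected graph is 1-tough iff every nowhere-zero weighting admits an ear decomposition with at most one ear of weight zero. It is Hamiltonian iff a single decomposition does this for all such weightings.

## 1 Introduction

Let $G=(V,E)$ be a simple 2-edge connected graph with $n\ge3$ nodes and $m$ edges. Let $\varepsilon(G)$ be the minimum size of a 2-edge connected spanning subgraph (2-ECSS), and let $c(\cdot)$ count components.

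Cheriyan, Sebő and Szigeti [4] approximate $\varepsilon$ within $\frac{17}{12}$ by combining two lower bounds. The first is $L_\varphi=n-1+\varphi$, where $\varphi$ is the least number of even ears in an ear decomposition. It is computable by a theorem of Frank [9]. The second is a special case of the *partition bound* of Garg et al [12],
$$L_c(G)=\max\Big\{\sum_i c(G-S_i)\ :\ S_1,\dots,S_\ell\text{ is a partition of }V\Big\}.$$
One bound counts ears and the other counts components. We show that the partition bound also counts ears.

Here is an easy way to produce lower bounds:

> Orient the edges and give them nonzero real weights $w$. Call an ear *null* if its forward edges and its backward edges have the same total weight. A single edge is never null. So if every ear decomposition has at least $q$ null ears, then every 2-ECSS has at least $q$ ears, and hence at least $n-1+q$ edges.

Let $N(\mathcal P,w)$ be the number of null ears of a decomposition $\mathcal P$. Put $\varphi_w(G)=\min_{\mathcal P}N(\mathcal P,w)$ and $L_w(G)=n-1+\varphi_w(G)$.

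Our first result determines $L_w$. Call a nonempty edge set $B$ *neutral* if on every cycle the signed weights of the edges of $B$ sum to zero. Put $\nu(B)=1$ if $B$ is neutral, and $\nu(B)=0$ otherwise. Corollary 4.7 states that
$$L_w(G)=\max\Big\{\sum_{B\in\mathcal B}\big(c(G-B)-1+\nu(B)\big)\ :\ \mathcal B\text{ is a partition of }E\Big\}.\tag{1}$$
For rational $w$, both optima can be found in deterministic polynomial time.

Our main result, Theorem 5.2, identifies the best weighting. With $w$ ranging over nowhere-zero weightings,
$$\varepsilon(G)=n-1+\min_{\mathcal P}\max_w N(\mathcal P,w),\qquad L_c(G)=n-1+\max_w\min_{\mathcal P}N(\mathcal P,w).\tag{2}$$
The first identity is easy. The second says that the partition bound is the max-min dual of the 2-ECSS problem. In particular, Hamiltonicity and Chvátal's 1-toughness [5] differ only in the order of two quantifiers (Corollary 5.3).

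These results concern the lower bounds. They do not improve the approximation guarantee for $\varepsilon$, which has since been lowered to $\frac43$ [18], $\frac54$ [3] and slightly below [16]. Also, (1) contains Frank's parity problem for bipartite graphs only, and it fails over $GF(2)$; see Section 6.

Other attempts to extend Frank's theorem have met obstacles. The weighted max-min $T$-join problem is NP-hard [15], and Frank's equality fails for cographic matroids [1]. Szegedy and Szegedy [19] express the least number of even ears of a matroid represented in characteristic 2 as the corank of a generic matrix. This gives a randomized algorithm.

The work closest to (1) is in toric geometry. The dual defect of a toric variety has been described by chains of flats [6, 7], which are ear decompositions in dual form, and by Cayley structures [11]. For lattice point configurations, these descriptions together give a min-max relation of the same kind as Theorem 4.6, and we claim no priority for the equality in that setting. To our knowledge, the deterministic algorithm, the version for ear decompositions of graphs, and the identity for $L_c$ are new.

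Our method replaces ear decompositions by a bilinear form that depends on a circulation, in the spirit of [19]. We raise its rank by local search with a secondary objective, as Geelen [13] does for the Tutte matrix. At a local optimum, the kernel of the form yields an optimal partition. This step adapts the classical fact, going back to Gordan and Noether [14], that a degenerate gradient map has linear fibres.

Sections 2 and 3 contain preliminaries and the easy inequalities. Section 4 presents the algorithm, and Section 5 treats the partition bound. Section 6 gives special cases and examples.

**A Useful Generalization.** Most of the proof of (1) uses only the fact that the circulations of $G$ form a linear space. We therefore work with an arbitrary subspace of $\mathbf R^E$.

## 2 Preliminaries

An *ear decomposition* of $G$ starts from one node and adds *ears* $P_1,\dots,P_k$, whose edge sets partition $E$. Each ear is a path or a cycle that meets the graph built so far in exactly its end nodes. A graph has an ear decomposition iff it is 2-edge connected [20], and then $k=m-n+1$. An ear is *trivial* if it has one edge.

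Let $C\subseteq\mathbf R^E$ be a subspace of dimension $k$, and let $w\in\mathbf R^E$. A vector $x\in C$ is *regular* if it has no zero coordinate. We always assume that $C$ has a regular vector.

An *ear decomposition of $C$* is an ordered partition $P_1,\dots,P_k$ of $E$ with two properties:

- the space $C_i$ of vectors of $C$ supported in $P_1\cup\dots\cup P_i$ has dimension $i$;
- the vectors of $C_i-C_{i-1}$ have no zero coordinate in $P_i$.

These vectors $x$ are proportional on $P_i$. The ear $P_i$ is *null* if they satisfy $\sum_{e\in P_i}w_ex_e=0$. Let $\varphi_w(C)$ be the least possible number of null ears.

For $\emptyset\ne B\subseteq E$, let $d(B)$ be the dimension of the projection of $C$ onto $\mathbf R^B$. The set $B$ is *neutral* if $\sum_{e\in B}w_ex_e=0$ for all $x\in C$. For a partition $\mathcal B$ of $E$, put
$$\beta(\mathcal B)=\sum_{B\in\mathcal B}\big(d(B)-\nu(B)\big).$$

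Suppose $C$ is the circulation space of $G$. Then each ear decomposition of $G$ is one of $C$, and "null" and "neutral" have the meanings of Section 1. The circulations of $G-B$ have dimension $m-|B|-n+c(G-B)$, so $d(B)=|B|+1-c(G-B)$. Hence
$$n-1+k-\beta(\mathcal B)=\sum_{B\in\mathcal B}\big(c(G-B)-1+\nu(B)\big).\tag{3}$$

Two elements of $E$ are *in series* if their coordinates are proportional on $C$. Let $P$ be a series class, and let $C\setminus P\subseteq\mathbf R^{E-P}$ consist of the vectors of $C$ that vanish on $P$. This space has dimension $k-1$ and has a regular vector. Appending $P$ to an ear decomposition of $C\setminus P$ gives one of $C$, in which $P$ is null iff it is neutral.

In a graph, two distinct edges are in series iff they form a cut. A *thread* is a maximal path or cycle whose internal nodes have degree 2.

**Proposition 2.1** *If the 2-edge connected graph $G$ is not a cycle, then it has a cycle $Q$ such that the series class of each edge of $Q$ is a thread. Deleting the edges and internal nodes of such a thread leaves a 2-edge connected graph.*

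**Proof:** Both sides of a 2-edge cut induce connected graphs. Call the cut *proper* if each side contains a node of degree at least 3. We find a cycle $Q$ with no edge in a proper cut. If there is no proper cut, any cycle will do.

Otherwise, let $X$ be an inclusionwise minimal side of a proper cut. Counting degrees shows that $G[X]$ has at least $|X|$ edges, so it contains a cycle $Q$. A proper cut that meets $Q$ has both its edges in $Q$. Then $V-X$ and its neighbours lie on one side of that cut, and the other side is a proper subset of $X$. This contradicts minimality.

Thus, if $e\in Q$ and $\{e,f\}$ is a cut, one side consists of nodes of degree 2, and $e,f$ lie on one thread. Conversely, the edges of a thread are in series. Finally, the cut edges of $G-e$ are exactly the other edges of this thread, which gives the last assertion. $\square$

Let $R$ be the ring of real rational functions in $s,\tau$ that are defined at the origin.

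**Proposition 2.2** *Let $M(s,\tau)$ be a matrix over $R$ whose rank over $\mathbf R(s,\tau)$ equals the rank of $M(0,0)$. All vectors below have entries in $R$.*

*(i) Every kernel vector of $M(0,0)$, and every kernel vector of $M(0,\tau)$, is a specialization of a kernel vector of $M(s,\tau)$.*

*(ii) If $z$ is constant and $M(0,\tau)z\equiv0 \pmod{\tau^j}$, then $z$ is congruent modulo $\tau^j$ to a kernel vector of $M(0,\tau)$.*

**Proof:** Pivot on a largest square submatrix that is nonsingular at the origin. Its Schur complement is zero by the rank assumption. So row and column operations that are invertible over $R$ turn $M$ into $\mathrm{diag}(I,0)$, for which both statements are immediate. $\square$

Sets $X,Y\subseteq V$ *cross* if $X\cap Y$, $X-Y$, $Y-X$ and $V-(X\cup Y)$ are all nonempty.

**Theorem 2.3 (Edmonds & Giles [8])** *Let $\mathcal F$ be a family of subsets of $V$, no two of which cross. There are a directed tree $T$, a map $\pi:V\to V(T)$, and a bijection $a\mapsto X_a$ from the arcs of $T$ to $\mathcal F$, such that $X_a$ is the preimage of the component of $T-a$ containing the tail of $a$.*

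## 3 Null Ears and a Family of Lower Bounds for $\varepsilon$

**Proposition 3.1** *We have $\varepsilon(G)=n-1+\min_{\mathcal P}\max_wN(\mathcal P,w)$, where $w$ ranges over nowhere-zero weightings. Hence $L_w(G)\le\varepsilon(G)$ for every such $w$.*

**Proof:** A trivial ear is never null. An ear with $\ell\ge2$ edges is made null by the signed weights $1,\dots,1,1-\ell$, and distinct ears share no edge. So $\max_wN(\mathcal P,w)$ is the number $q$ of nontrivial ears of $\mathcal P$.

These ears form a 2-ECSS with $n-1+q$ edges. Conversely, a smallest 2-ECSS has a decomposition with $\varepsilon-n+1$ ears, and trivial ears extend it to $G$. $\square$

In the rest of this section and in Section 4, zero weights are allowed.

**Proposition 3.2** *For every partition $\mathcal B$ of $E$, every ear decomposition of $C$ has at most $\beta(\mathcal B)$ non-null ears.*

**Proof:** Choose $x^i\in C_i-C_{i-1}$ for each $i$. Say that $B\in\mathcal B$ *supports* $P_i$ if $\sum_{e\in B\cap P_i}w_ex^i_e\ne0$. Every non-null ear is supported by some $B$.

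Fix $B$. The vectors $x^i$ with $P_i\cap B\neq\emptyset$ have linearly independent projections onto $B$, because $x^i$ is nonzero throughout $P_i$ and vanishes on later ears. So $B$ meets at most $d(B)$ ears.

If $P_i$ is the first of them, then $\sum_{e\in B\cap P_i}w_ex^i_e=\sum_{e\in B}w_ex^i_e$, which is zero when $B$ is neutral. Thus $B$ supports at most $d(B)-\nu(B)$ ears. $\square$

## 4 Minimizing the Null Ears via a Bilinear Form

For a regular $x\in C$, define a symmetric bilinear form on $C$ by
$$H_x(y,z)=\sum_{e\in E}\frac{w_e\,y_ez_e}{x_e}.$$
Let $Z(x)$ be its kernel, and let $\rho(C)$ be its largest rank over all regular $x$. We first turn the rank into non-null ears.

**Lemma 4.1** *For every nonzero $y\in C$, some series class $P$ in the support of $y$ satisfies $\rho(C\setminus P)\ge\rho(C)-1+\nu(P)$.*

**Proof:** Choose one element of each series class $P$, and write $x_P$ for its coordinate. There are constants $\kappa_P$ with $\sum_{e\in P}w_ex_e=\kappa_Px_P$ on $C$. The class $P$ is neutral iff $\kappa_P=0$, and
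$$H_x(u,z)=\sum_P\kappa_P\,u_Pz_P/x_P .$$

Let $\mathcal S$ be the set of classes with $y_P\neq0$, and put $\rho=\rho(C)$. Choose $x$ generically. Then $x$ is regular, $H_x$ has rank $\rho$, and the numbers $\tau_P=-x_P/y_P$ for $P\in\mathcal S$ are distinct. Hence $x+\tau_Py$ is a regular vector of $C\setminus P$.

Suppose first that every class in $\mathcal S$ is neutral, and take any $P\in\mathcal S$. Then $y\in Z(x)$, and $C\setminus P$ is a complement of the line through $y$. So $H_x$ has rank $\rho$ on $C\setminus P$. This restriction is the form of $C\setminus P$ at $x+\tau_Py$, because the coordinates that differ from those of $x$ have $\kappa=0$. Thus $\rho(C\setminus P)\ge\rho$.

Otherwise, $H_x(y,y)$ has a pole as a function of $x$, so it is nonzero at our generic $x$. Hence there are vectors $u^1=y,u^2,\dots,u^\rho$ and $z^1,\dots,z^\rho$ such that
$$g(\tau)=\det\big(H_{x+\tau y}(u^i,z^j)\big)_{i,j}$$
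satisfies $g(0)\ne0$. As $\tau\to\infty$, all entries stay bounded and the first row tends to zero. So $g$ is a nonzero rational function that vanishes at infinity. It must have a pole, necessarily at some $\tau_P$ with $\kappa_P\neq0$.

By constant row and column operations, arrange that $u^i_P=z^i_P=0$ for all $i\geq2$. Only the $(1,1)$ entry now has a pole at $\tau_P$, and that pole is simple. Therefore its cofactor is nonzero at $\tau_P$. This cofactor is a minor of order $\rho-1$ of the form of $C\setminus P$ at $x+\tau_Py$. $\square$

**Proposition 4.2** *The space $C$ has an ear decomposition with at least $\rho(C)$ non-null ears. If $C$ is the circulation space of $G$, this can be taken to be an ear decomposition of $G$.*

**Proof:** We use induction on $k$. For $k=1$ the only ear is $E$, and it is non-null iff $\rho(C)=1$. For $k>1$, take the class of Lemma 4.1 as the last ear. For a graph, apply the lemma to a nonzero circulation on the cycle $Q$ of Proposition 2.1. $\square$

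It remains to find a regular $x$ and a partition $\mathcal B$ with $\beta(\mathcal B)\le\operatorname{rank}H_x$.

For $z\in Z(x)$, count the distinct nonzero values among the *ratios* $z_e/x_e$. Let $t(x)$ be the largest such count, and call a vector that attains it *separating*. The *score* of $x$ is the pair $(\operatorname{rank}H_x,\ t(x))$, and scores are compared lexicographically. Fix a basis $y^1,\dots,y^k$ of $C$, and put $D=3m^4$.

**Lemma 4.3** *For every regular $x$ there is a polynomial $\Delta$ on $C$ of degree at most $D$ such that $\Delta(x)\ne0$, and every $v\in C$ with $\Delta(v)\neq0$ is regular and has score at least that of $x$. For rational data, $\Delta$ can be evaluated in polynomial time.*

**Proof:** Let $M(v)$ be the matrix of $H_v$ multiplied by $\prod_ev_e$. Its entries are polynomials of degree less than $m$. Choose a largest square submatrix that is nonsingular at $x$, and let $\delta(v)$ be its determinant.

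Let $z$ be separating for $x$. Cramer's rule gives a vector $z(v)$ of polynomials of degree at most $m^2$ that is annihilated by the chosen rows of $M(v)$ and satisfies $z(x)=\delta(x)z$. Let $I\subseteq E$ contain one element for each nonzero ratio of $z$, and put
$$\Delta(v)=\delta(v)\prod_{e\in E}v_e\ \prod_{e\in I}z_e(v)\prod_{\{e,f\}\subseteq I}\big(z_e(v)v_f-z_f(v)v_e\big).$$
The degree is at most $D$, and $\Delta(x)\ne0$.

If $\Delta(v)\neq0$, then $v$ is regular and $\operatorname{rank}H_v\ge\operatorname{rank}H_x$. If the ranks are equal, the chosen rows span the row space of $M(v)$. Then $z(v)\in Z(v)$, and so $t(v)\geq t(x)$. $\square$

Our algorithm starts with any regular $x$ and repeats the following step:

> Take a separating $z\in Z(x)$. Examine the vectors $x+sy^i+\tau z$ with $1\le i\le k$ and $s,\tau\in\{0,\dots,D\}$. If none is regular with a larger score than $x$, then stop. Otherwise, take such a vector and its polynomial $\Delta$. Replace its $k$ coefficients in the basis, one at a time, by members of $\{0,\dots,D\}$, keeping $\Delta$ nonzero. Let the result be the new $x$.

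Each replacement is possible because a nonzero polynomial of degree at most $D$ in one variable has at most $D$ roots. The score increases in every step, so there are at most $(m+1)^2$ steps.

Similarly, a nonzero polynomial of degree at most $D$ cannot vanish on all of $\{0,\dots,D\}^2$. By Lemma 4.3, the final $x$ and $z$ therefore have the following property.

**Property ($\ast$)** *For every $i$ and all real $s,\tau$, if $x+sy^i+\tau z$ is regular, then its score is at most that of $x$.*

In particular, Proposition 2.2 applies to the matrix of $H_{x+sy^i+\tau z}$.

Put $\lambda_e=z_e/x_e$. Let $B_0=\{e:\lambda_e=0\}$, and let $B_1,\dots,B_t$ be the other level sets of $\lambda$. The algorithm outputs the partition $\mathcal B$ formed by these sets, omitting $B_0$ if it is empty. We put $d(\emptyset)=0$.

**Lemma 4.4** *The sets $B_1,\dots,B_t$ are neutral.*

**Proof:** Let $u=u(\tau)$ be a kernel vector of $H_{x+\tau z}$ with entries in $R$, and let $y$ be a basis vector. By Proposition 2.2(i), $u$ extends to a kernel vector $\tilde u(s,\tau)$ of $H_{x+sy+\tau z}$.

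Differentiate $H_{x+sy+\tau z}(\tilde u,\tilde u)=0$ with respect to $s$ at $s=0$. The terms containing the derivative of $\tilde u$ vanish, because $u$ is in the kernel. We obtain
$$\sum_e\frac{w_e\,y_e\,u_e^2}{(x_e+\tau z_e)^2}=0.\tag{4}$$

Now put $h_y(\tau)=H_{x+\tau z}(y,z)$. Then $h_y(0)=0$ and
$$h_y'(\tau)=-\sum_e\frac{w_e\,y_e\,z_e^2}{(x_e+\tau z_e)^2}.\tag{5}$$

Suppose that $h_y\equiv0\pmod{\tau^j}$ for all basis vectors $y$, as is true for $j=1$. By Proposition 2.2(ii), $z\equiv u\pmod{\tau^j}$ for some kernel vector $u$ of $H_{x+\tau z}$. Comparing (4) and (5) gives $h_y'\equiv0\pmod{\tau^j}$. Since the characteristic is zero, $h_y\equiv0\pmod{\tau^{j+1}}$.

By induction $h_y=0$. So, for every $y\in C$,
$$\sum_e w_ey_e\,\frac{\lambda_e}{1+\tau\lambda_e}=0 .$$
The functions $\lambda/(1+\tau\lambda)$ for distinct nonzero $\lambda$ have distinct poles, so they are linearly independent. Hence $\sum_{e\in B_j}w_ey_e=0$ for $1\le j\le t$. $\square$

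**Lemma 4.5** *We have $d(B_0)+\sum_{j=1}^t\big(d(B_j)-1\big)\le\operatorname{rank}H_x$.*

**Proof:** Let $W_0$ be the space of linear functionals on $C$ spanned by the coordinates in $B_0$. For $j\ge1$, let $W_j$ consist of those combinations of the coordinates in $B_j$ that vanish at $x$. The left-hand side is $\sum_{j\geq 0}\dim W_j$.

Every $u\in Z(x)$ vanishes on $B_0$ and is proportional to $x$ on each other $B_j$. Otherwise, adding a small multiple of $u$ to $z$ would increase the number of distinct nonzero ratios. So every $W_j$ lies in the annihilator of $Z(x)$, which has dimension $\operatorname{rank}H_x$. It remains to show that the sum of the $W_j$ is direct.

Let $y$ be a basis vector. By Proposition 2.2(i), $z$ extends to a vector $z(s)\in Z(x+sy)$ for small $s$. Put $\lambda_e(s)=z_e(s)/(x_e+sy_e)$. For small $s$ the rank of $H_{x+sy}$ is unchanged, distinct ratios stay distinct, and nonzero ratios stay nonzero. By Property ($\ast$), no further ratio can appear. So $\lambda(s)$ is zero on $B_0$ and constant on each $B_j$.

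Differentiating $z(s)$ at $s=0$ gives
$$(\lambda_ey_e+\mu_ex_e)_{e\in E}\in C,\tag{6}$$
where $\mu=\lambda'(0)$ is zero on $B_0$ and constant on each $B_j$.

Let $\Gamma$ be the space of all $g\in\mathbf R^E$ that are orthogonal to $C$ and satisfy $\sum_{e\in B_j}g_ex_e=0$ for $1\le j\le t$. The inner product of $g\in\Gamma$ with (6) gives $\sum_e\lambda_eg_ey_e=0$. This holds for every basis vector $y$, so $(\lambda_eg_e)_{e\in E}$ is orthogonal to $C$. It also satisfies the other conditions for $\Gamma$, since $\lambda$ is constant on each $B_j$.

Thus $\Gamma$ is closed under coordinatewise multiplication by $\lambda$, and hence by any polynomial in $\lambda$. By interpolation, if $g\in\Gamma$, then $\Gamma$ contains the vector that equals $g$ on $B_j$ and zero elsewhere.

Finally, suppose $f_0+\dots+f_t=0$ with $f_j\in W_j$, and write $f_j(v)=\sum_{e\in B_j}g_ev_e$. Then $g\in\Gamma$. So each restriction of $g$ to a set $B_j$ is orthogonal to $C$, that is, every $f_j$ is zero. $\square$

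**Theorem 4.6** *Let $C\subseteq\mathbf R^E$ be a $k$-dimensional subspace with a regular vector, and let $w\in\mathbf R^E$. Then*
$$k-\varphi_w(C)=\rho(C)=\min_{\mathcal B}\beta(\mathcal B).$$
*If $w$ and a given basis of $C$ are rational, then an optimal ear decomposition and an optimal partition can be found in deterministic polynomial time.*

**Proof:** Take the final $x$ and $\mathcal B$ of the algorithm. Proposition 4.2, Proposition 3.2, and Lemmas 4.4 and 4.5 give
$$\operatorname{rank}H_x\le\rho(C)\le k-\varphi_w(C)\le\beta(\mathcal B)\le\operatorname{rank}H_x .$$
So equality holds throughout, and $\mathcal B$ is optimal by Proposition 3.2.

Consider the running time. To find a regular vector or a separating vector, we must avoid $O(m^2)$ known hyperplanes in a space with a known basis $b^1,\dots,b^r$. One of the vectors $b^1+ab^2+\dots+a^{r-1}b^r$, with $a$ a positive integer of size $O(m^3)$, does so. After each step the coefficients of $x$ are integers between $0$ and $D$. Hence every step consists of polynomially many Gaussian eliminations on numbers of polynomial length.

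This computes $\rho(C)$ and $\mathcal B$. To obtain the ears, compute $\rho(C\setminus P)$ for each series class $P$, choose a class that satisfies Lemma 4.1, and continue with $C\setminus P$. $\square$

**Corollary 4.7** *Formula (1) holds for every 2-edge connected graph and all real weights. For rational weights, an optimal ear decomposition of $G$ and an optimal partition can be found in deterministic polynomial time.*

**Proof:** By Proposition 4.2 and Theorem 4.6, $\varphi_w(G)=\varphi_w(C)$ for the circulation space $C$. Now apply (3). When constructing the ears, consider only the series classes that are threads. $\square$

## 5 The Partition Bound via Null Ears

We first give two other expressions for $L_c$.

Let $L_p(G)$ be the maximum of $\sum_jc(G-B_j)$ over families of pairwise disjoint edge sets $B_j$, each of which disconnects $G$.

Replace every edge of $G$ by two opposite arcs. A *packing* is a collection of nonempty proper subsets of $V$ such that each arc leaves at most one member. Since $G$ is connected, a packing has no repeated member. Let $L_a(G)$ be the largest size of a packing.

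**Lemma 5.1** *We have $L_p(G)=L_a(G)=L_c(G)$.*

**Proof:** Given sets $B_j$ as above, the components of all the graphs $G-B_j$ form a packing. So $L_p\le L_a$.

Given a partition $S_1,\dots,S_\ell$ of $V$, take the set $V-K$ for each component $K$ of each $G-S_i$. An arc leaving this set has its tail in $S_i$ and its head in $K$, so the arc determines $i$ and $K$. These sets form a packing, and so $L_c\le L_a$.

For the reverse inequalities, take a largest packing $\mathcal F$ that minimizes $\sum_{X\in\mathcal F}|X|\,|V-X|$. Replacing two crossing members by their intersection and union would preserve the packing property and decrease this sum. So no two members cross. Take $T$ and $\pi$ from Theorem 2.3, and call a node of $T$ *occupied* if it is in the image of $\pi$.

The *route* of an edge $uv$ is the path of $T$ from $\pi(u)$ to $\pi(v)$. Since $\mathcal F$ is a packing, a route has at most one forward arc and at most one backward arc. Since $G$ is connected, every arc of $T$ lies on a route.

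Group the arcs of $T$ by the transitive closure of "lying on a common route". For a group $A$, let $B_A$ be the set of edges whose routes use an arc of $A$. The sets $B_A$ are pairwise disjoint. The group $A$ forms a subtree with $|A|+1$ nodes, and $c(G-B_A)$ is at least the number of occupied nodes of this subtree.

Suppose an arc of $A$ has an unoccupied end $b$. Then $b$ is the middle node of every route through that arc. It follows that $A$ is a star with centre $b$ and $|A|\geq2$ occupied leaves.

Thus every group satisfies $c(G-B_A)\ge\max(2,|A|)$, and $c(G-B_A)\ge|A|+1$ if all its nodes are occupied. Summing over the groups gives $L_p\ge L_a$. Because $L_p\le L_a$, equality holds, and every group is a star with an unoccupied centre.

Consequently, each arc of $T$ has exactly one occupied end, and no route has an occupied middle node. For an occupied node $b$, every component of $T-b$ contains an occupied node, and no route joins two of these components. So $c(G-\pi^{-1}(b))\ge\deg_T(b)$. The sets $\pi^{-1}(b)$ partition $V$, and these degrees sum to $|\mathcal F|$. Hence $L_c\ge L_a$. $\square$

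**Theorem 5.2** *For every 2-edge connected graph $G$,*
$$L_c(G)=\max\{L_w(G)\ :\ w\in\mathbf R^E\text{ is nowhere zero}\}.$$
*The maximum is attained by integer weights of absolute value less than $n$.*

**Proof:** Let $w$ be nowhere zero. Then every neutral set $B$ disconnects $G$. Indeed, if $G-B$ were connected, some cycle would contain exactly one edge of $B$, and that edge would have weight zero.

So in (1), a set that does not disconnect $G$ contributes zero, and any other set $B$ contributes at most $c(G-B)$. Hence $L_w\le L_p$.

Conversely, let $B_1,\dots,B_r$ attain $L_p$. We may assume that every edge of $B_j$ joins different components of $G-B_j$. Number these components from 1, and let $p_j(v)$ be the number of the component containing $v$. Give an edge of $B_j$ oriented from $u$ to $v$ the weight $p_j(v)-p_j(u)$, and give all remaining edges weight 1.

This weighting is nowhere zero. The differences of $p_j$ vanish outside $B_j$ and sum to zero around each cycle, so $B_j$ is neutral. Complete $B_1,\dots,B_r$ to a partition of $E$. Then (1) gives $L_w\ge L_p$, and Lemma 5.1 finishes the proof. $\square$

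Together with Proposition 3.1, this proves (2).

A graph is *1-tough* if $c(G-S)\le|S|$ for every nonempty $S\subseteq V$.

**Corollary 5.3** *Let $G$ be 2-edge connected.*

*(i) $G$ is 1-tough iff for every nowhere-zero weighting, some ear decomposition has at most one null ear.*

*(ii) $G$ is Hamiltonian iff some ear decomposition has at most one null ear for every nowhere-zero weighting.*

**Proof:** If $G$ is 1-tough, then $L_c\le n$. If $c(G-S)>|S|$, then $S$ and the singletons outside $S$ give $L_c>n$. Also, $G$ is Hamiltonian iff $\varepsilon\le n$. Now apply (2). $\square$

**Remark:** Recognizing 1-tough graphs is NP-hard [2]. So finding the best weighting is NP-hard, although the bound given by each rational weighting is computable in polynomial time.

## 6 Conclusions

### 6.1 Special Weightings and the Relation to Frank's Bound

Orient a bipartite graph from one colour class to the other, and use unit weights. The null ears are then the even ears, so $L_w=L_\varphi$. For a general 2-edge connected graph, $L_\varphi\le L_c$ by [4, Theorem 5.1], which rests on [10]. Hence some nowhere-zero real weighting is always at least as strong as parity.

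More generally, take any proper node colouring, name the colours by distinct integers, and weight each edge by the difference of its end colours. An ear is null iff its ends have the same colour. In particular the first ear is null. Corollary 4.7 and Theorem 5.2 give the following.

**Corollary 6.1** *Let $G$ be 2-edge connected and properly coloured. An ear decomposition with the fewest ears whose ends have the same colour can be found in polynomial time. Apart from the first ear, it has at most $L_c(G)-n$ such ears. If $G$ is 1-tough, then every ear after the first joins different colours.*

When all colours are distinct, this is the problem of minimizing closed ears, as in Whitney's theorem [20]. With two colours, it is Frank's problem for bipartite graphs.

Theorem 4.6 also has a consequence outside graph theory. Let $A$ be an integer matrix whose row space contains the all-ones vector and whose kernel $C$ has a regular vector. Take $w=\mathbf 1$. The cone over the dual of the toric variety of $A$ is the closure of the union of the torus translates of $C$ [17, 7]. At a generic $x\in C$, the image of the differential of this parametrization is $C+\mathrm{diag}(x)C^\perp$, which has codimension $\dim Z(x)$. So the dual variety has codimension $\varphi_w(C)$, and this number is computable in deterministic polynomial time.

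### 6.2 Examples Showing the Limits

The two sides of (2) can differ by a constant factor. Take a clique on $v_1,\dots,v_q$ with $q\geq2$, a further node $a$, and a path of two edges from $a$ to each $v_i$. Then $n=2q+1$.

This graph is 1-tough. If $a\in S$, then $G-S$ has at most one component for each clique node in $S$, and one more. If $a\notin S$, then $G-S$ has at most two components, and the graph has no cut node. So $L_c=n$.

On the other hand, a 2-ECSS contains all $2q$ path edges and a clique edge at every $v_i$. Hence $\varepsilon\ge5(n-1)/4$. No choice of weights can therefore certify an approximation guarantee below $\frac54$.

Formula (1) also depends on the characteristic. Take $K_4$ with unit weights in $GF(2)$. The null ears are the even ears, and $n-1+\varphi=4$. The neutral sets are the cuts, and any two cuts of $K_4$ intersect. So at most one member of a partition disconnects the graph, and the right-hand side of (1) is 3.

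The step that fails is the passage from $h_y'$ to $h_y$ in Lemma 4.4. For this reason our method does not derandomize the algorithm of [19] for even ears of binary matroids.
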